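# HOW SMALL MUST $p$ BE? NONCONVEX ERROR CORRECTION NEAR THE SINGLETON BOUND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A real linear code of length $m$ and dimension $n$ can correct $r$ arbitrary errors only if $m-n\ge 2r$. For generic codes, $\ell^p$ minimization reaches this limit once $p$ is small enough. We determine how small. For $n\ge2$ and $2\le r\le (m-n)/2$, the best exponent $p\le 1$ that any code allows is, within absolute constant factors,
$$\min\Big\{1,\ \frac{m-n+1-2r}{r\log(m/r)}\Big\},$$
and Gaussian codes attain it. In particular, recovery from $2r$ measurements requires $p=O(1/(r\log(m/r)))$, which improves the known restriction by a factor of $r$. When $m-n+1-2r\le r/500$, the best real Reed–Solomon code loses a further factor of order $\min\{n,r\}$. The results concern global minimizers and worst-case errors.

***Index Terms***— Error correction, nonconvex minimization, lower bounds, random codes, polynomial interpolation.

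## 1. INTRODUCTION

Work on compressed sensing [1, 2] has shown that a vector $f\in\mathbb R^n$ can be recovered from $y=Af+e\in\mathbb R^m$ by linear programming, provided the error $e$ is sparse. Chartrand [3] proposed solving instead
$$\min_{\tilde f}\|y-A\tilde f\|_p^p \tag{1}$$
with $0<p<1$. He gave a sufficient condition for correcting every $r$ errors, and it weakens as $p$ decreases. The task is equivalent to recovering every $r$-sparse vector from $M=m-n$ linear measurements.

No decoder can do this unless $M\ge2r$, which is the Singleton bound. Conversely, any code that determines $r$ errors uniquely is decoded by (1) for some $p>0$ [4]. This leaves open how the best possible performance approaches the Singleton bound as $p\to0$.

Two results come closest. Chartrand and Staneva [5] showed that a Gaussian matrix needs only on the order of $r+pr\log(m/r)$ measurements. Foucart, Pajor, Rauhut and Ullrich [6] showed that every matrix needs $M\ge c\,pr\log(m/2r)$ when $r\geq 2$. Together these fix the order of $M$. However, once $p\log(m/r)$ is below a constant, the second bound is weaker than $M\ge 2r$. For instance, it does not exclude arbitrarily long codes of rate $1/2$ that attain the Singleton bound with one fixed $p$. More precise thresholds are known for Gaussian codes [7, 8, 9], but they do not restrict other codes.

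In this paper, we show that the two costs add. For $n,r\ge2$, every code for which (1) corrects all patterns of $r$ errors satisfies
$$M\ \ge\ 2r-1+c\,p\,r\log(m/r). \tag{2}$$
For $p$ below an absolute constant, the same inequality with a larger constant suffices for Gaussian codes. This holds down to $M=2r$. The main step uses the interpolation formula of Chung and Yao [10] to carry the packing argument of [6] over to codewords of nearly minimal support. Section 2 proves (2). Section 3 proves the matching result for Gaussian codes, and finds the corresponding exponent for Reed–Solomon codes near the Singleton bound.

## 2. ERROR CORRECTION

We use the setting of [2, 3]. A *cipher* is a real $m\times n$ matrix $A$ of rank $n$, and the vectors in its range are *codewords*. They form the kernel of an $M\times m$ matrix $B$ of rank $M$. For $p\in(0,1]$, call $A$ *$(r,p)$-correcting* if $f$ is the unique minimizer of (1) for every $f$ and every $e$ with $\|e\|_0\le r$. Write
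$$\Delta=M+1-2r,\qquad L=\log(m/r).$$
Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line.

By the null space criterion [11], $A$ is $(r,p)$-correcting if and only if
$$\|h_T\|_p^p<\|h_{T^c}\|_p^p\quad\text{for all codewords }h\ne0\text{ and all }|T|\le r. \tag{3}$$

Near the Singleton bound, (3) says that sparse codewords are flat. Let $h\neq0$ be a codeword supported in a set $S$, and let $\tau(h)$ be the $r$th largest of the numbers $|h_i|^p$. It is positive by (3). If $T$ indexes the $r$ largest entries, then
$$\sum_{i\in S}\Big|\frac{|h_i|^p}{\tau(h)}-1\Big|
=\frac{\|h_T\|_p^p-\|h_{T^c}\|_p^p}{\tau(h)}+|S|-2r\ <\ |S|-2r. \tag{4}$$
We will use the following consequence twice.

**Lemma 2.1.** *Let $A$ be $(r,p)$-correcting, and let $\Lambda>0$. Let $u,w$ be nonzero codewords supported in sets $S_u,S_w$ of size at most $M+2$. Suppose $S_u\cap S_w$ contains $k$ disjoint pairs $(i,j)$ with $|w_ju_i|\ge\exp(\Lambda)|w_iu_j|$. Then $k\min\{1,p\Lambda\}<24\Delta$.*

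*Proof.* Put $a=\min\{1,p\Lambda\}/6$. For a given pair, consider the four numbers $|u_i|^p/\tau(u)$, $|u_j|^p/\tau(u)$, $|w_i|^p/\tau(w)$, $|w_j|^p/\tau(w)$. If all were within $a$ of $1$, we would have
$$p\Lambda\le2\log\frac{1+a}{1-a}\le\frac{4a}{1-a}<6a,$$
which is false. Adding (4) for $u$ and for $w$ therefore gives $ka<2(\Delta+1)\le4\Delta$. ∎

We can now state the main result.

**Theorem 2.2.** *Let $n\ge2$, $r\ge2$ and $M\ge2r$.*

*(i) If some $m\times n$ cipher is $(r,p)$-correcting, then $p\le C\Delta/(rL)$.*

*(ii) Let $A$ have independent standard normal entries. With probability at least $1-2\exp(-M)$, it is $(r,p)$-correcting for every $0<p\le c\min\{1,\Delta/(rL)\}$.*

The bound of [6] has $M$ in place of $\Delta$, so (i) is new when $\Delta$ is small compared with $r$. At $M=2r$, the best exponent has order $1/(rL)$.

The restrictions on $n$ and $r$ are needed. For $n=1$, the repetition code attains the Singleton bound with $p=1$. For $r=1$, so does any $2\times m$ matrix $B$ with pairwise nonparallel unit columns.

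The idea of the proof is as follows. Packing gives a codeword in which many entries exceed many others by a power of $m/r$. Its support may have $M+r$ elements, which is too many for (4) to be useful. Interpolation expresses a product of its large entries through the values of that product at codewords with only $M+O(\Delta)$ significant entries. We show that (4) controls those codewords.

*Proof of Theorem 2.2(i).* The unit vectors violating the inequality in (3) form a compact set, so (3) survives a small perturbation of $B$. We may thus assume that every $M$ columns of $B$ are independent.

**Step 1: a bound without the logarithm.** Fix $M+2$ coordinates, as we may since $n\ge2$. The codewords supported there form a plane. It has a basis $u,v$ such that $u$ vanishes at none of these coordinates.

Let $k=\lceil r/3\rceil$, and let $[t-a,t+a]$ be a shortest interval containing $k$ of the ratios $v_i/u_i$. The interval $(t-2a,t+2a)$ is either empty or covered by three shorter closed intervals. Hence it contains at most $3(k-1)<r$ ratios. There are at least $2r+2$ ratios in all. We can therefore pair $k$ indices $i$ having $|v_i/u_i-t|\le a$ with $k$ other indices $j$ having $|v_j/u_j-t|\ge2a$. Lemma 2.1, with $w=v-tu$ and $\Lambda=\log2$, gives
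$$pr<104\,\Delta. \tag{5}$$

**Step 2: packing.** This step follows [6]. Let $q,\epsilon\in(0,1]$ satisfy
$$(m/2r)^{r/6}>(3/\epsilon)^{M/q}. \tag{6}$$
We claim that there are $z\in\{0,\pm1\}^m$ and $w\in\mathbb R^m$ with
$$Bw=Bz,\qquad r/2<\|z\|_0\le r,\qquad \|w\|_q^q\le\epsilon r/2. \tag{7}$$

Put $s=\lfloor r/2\rfloor\ge r/3$. By the combinatorial lemma in [6, Section 2], there are at least $(m/4s)^{s/2}\ge(m/2r)^{r/6}$ subsets of $\{1,\dots,m\}$ of size $s$ whose pairwise intersections have size less than $s/2$. Give $\mathbb R^M$ the metric
$$d(b,b')=\min\{\|w\|_q^q:\ Bw=b-b'\}.$$
A ball of radius $\rho$ has volume proportional to $\rho^{M/q}$. The images under $B$ of the indicator vectors of our sets lie within distance $s$ of the origin. If their mutual distances all exceeded $\epsilon s$, comparing volumes would bound their number by $(1+2/\epsilon)^{M/q}$, contrary to (6). A difference of two indicator vectors thus gives (7).

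For $q=p$ and $\epsilon=1$, (7) would mean that the error $z$ is not corrected. So (6) fails for these values, and
$$pr\log(m/2r)\le7M. \tag{8}$$

Inequality (5) proves (i) when $m/r$ is bounded. Inequalities (5) and (8) prove it when $\Delta/r$ is bounded below. We may therefore assume
$$\epsilon:=3(2r/m)^{1/18}\le\tfrac14,\qquad \Delta\le c_0r,$$
where the absolute constant $c_0\le1/20000$ will be fixed at the end. Then $m\ge4r$ and $M<3r$, and $p<1/100$ by (5).

With this $\epsilon$, (6) holds for $q=1$. Choose $w$ in (7) to be a basic solution of the corresponding $\ell^1$ problem, so that $\|w\|_0\le M$. The codeword $x=2(z-w)$ is supported in a set $S$ of size $4r$. At most $\epsilon r$ entries of $w$ exceed $1/2$ in modulus, so the set $T=\{i:|x_i|\ge1\}$ has at least $r/4$ elements.

Put $\eta=512^{-1/p}$. For every $U\subset S$ of size $M$,
$$\prod_{j\in U}(|x_j|+\eta)\le(\epsilon+\eta)^r\exp(3r). \tag{9}$$
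Indeed, $U$ contains $r$ indices outside the support of $z$, and the $|x_j|$ at those indices sum to at most $\epsilon r$. Apply the arithmetic–geometric mean inequality to these factors. The remaining factors have product at most $\exp\|x\|_1\le\exp(3r)$.

**Step 3: replacing small entries by zeros.** Let $v$ be a codeword supported in $S$. Suppose $|v_j|\le\eta$ on a set $Z\subset S$ with $|S\setminus Z|\ge M$. We claim that some codeword $u$ supported in $S$ satisfies
$$\|u_Z\|_0<4\Delta,\qquad \|u-v\|_2\le8^{1/p}\eta\sqrt\Delta. \tag{10}$$

By homogeneity, we may take $\eta=1$ in this step. Put $R=r/\Delta$ and $\kappa=8R^4\,16^{1/p}$. Among codewords supported in $S$, let $u$ minimize
$$F(u)=\|u-v\|_2^2+\kappa\sum_{j\in Z}|u_j|^{1/2}.$$
Since $F(u)\le F(v)\le4r\kappa$,
$$\sum_{j\in Z}|u_j|^{1/2}\le4r,\qquad \|u-v\|_2^2\le32R^5\,16^{1/p}\Delta.$$
By (5) and $p<1/100$, we have $32R^5\le32(104/p)^5\le4^{1/p}$. This proves the second part of (10).

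Suppose the first part fails, so that $u_j\neq 0$ on a set $Y\subset Z$ of size $4\Delta$. Choose $S_1\subset S\setminus Z$ of size $M-2\Delta$. The codewords supported in $S_1\cup Y$ form a space of dimension $2\Delta$. Let $h$ be an extreme point of its intersection with $[-1,1]^m$. Then at least $2\Delta$ entries of $h$ have modulus $1$.

We now use second-order optimality, in the manner of [12]. The function $t\mapsto F(u+th)$ is smooth near $0$ and has a minimum there. Hence
$$\sum_{j\in Y}|u_j|^{-3/2}h_j^2\le\frac8\kappa\|h\|_2^2\le\frac{32r}{\kappa}.$$
By Hölder's inequality,
$$\sum_{j\in Y}|h_j|^{1/2}\le\Big(\sum_{Y}|u_j|^{-3/2}h_j^2\Big)^{1/4}\Big(\sum_Y|u_j|^{1/2}\Big)^{3/4}\le4r(8/\kappa)^{1/4}=|Y|\,2^{-1/p}.$$
As $2p\le1$, Jensen's inequality gives $\sum_Y|h_j|^p\le|Y|/4=\Delta$.

Apply (4) to $h$ on $S_1\cup Y$, noting that $\tau(h)\le1$. The positive deviations sum to at least $2\Delta(1/\tau(h)-1)$. The negative deviations sum in modulus to at least $4\Delta-\Delta/\tau(h)$. So the left side of (4) is at least $2\Delta+\Delta/\tau(h)\ge3\Delta$. The right side is $M+2\Delta-2r=3\Delta-1$. This contradiction proves (10).

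**Step 4: a polynomial bound.** Fix $T_0\subset T$ of size $2\Delta$, and put $J=S\setminus T_0$. Let $K=M-15\Delta$, so that $0<K<2r\le8|T|$. Choose a monomial $P(v)$ of degree $K$ in the coordinates indexed by $T$, with coefficient $1$ and all exponents at most $8$. Then $|P(x)|\ge1$.

Let $X$ be the affine space of codewords supported in $S$ that agree with $x$ on $T_0$. Partition $J=Z\cup U$ with $|U|=M$. We claim that every $v\in X$ with $|v_j|\le\eta$ on $Z$ satisfies
$$|P(v)|\le\exp(10r+164\Delta/p)\prod_{j\in U}\max\{|v_j|,\eta\}. \tag{11}$$

Take $u$ from (10), and put $\gamma=64^{-1/p}$. Then $\|u-v\|_2\le\gamma\sqrt\Delta$, so $|u_i-v_i|\le\gamma$ with at most $\Delta$ exceptions. In particular, at least $\Delta$ indices in $T_0$ have $|u_i|^p\ge1/2$, and $u\ne0$.

Let $S'=T_0\cup U\cup\operatorname{supp}u_Z$, which has at most $M+6\Delta$ elements. With $\tau=\tau(u)$, (4) gives
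$$\sum_{i\in S'}\big||u_i|^p/\tau-1\big|<7\Delta. \tag{12}$$
The indices just found in $T_0$ force $\tau>1/16$. Put $\sigma=\tau^{1/p}$, so that $\sigma>\gamma$.

By (12), fewer than $14\Delta$ indices in $U$ have $|u_j|^p<\tau/2$. We can thus select $K$ indices in $U$ with $|u_j|^p\ge\tau/2$ and $|u_j-v_j|\le\gamma$. At these indices $|u_j|\ge32^{-1/p}\ge2\gamma$, so $|v_j|\ge|u_j|/2$. Using (12) and the inequality $\log t\ge-2|t-1|$ for $t\ge1/2$, we obtain
$$\prod_{j\in U}\max\{|v_j|,\eta\}\ge\eta^{15\Delta}(\sigma/2)^K\exp(-14\Delta/p). \tag{13}$$

In the other direction, every $i\in S$ satisfies
$$|v_i|\le\sigma\max\{1,|u_i|/\sigma\}\,\big(1+|u_i-v_i|/\sigma\big).$$
By (12), $\sum_i\log\max\{1,|u_i|/\sigma\}\le7\Delta/p$. Also $\sum_i|u_i-v_i|/\sigma\le\sqrt{4r\Delta}\le r$. Since the exponents of $P$ are at most $8$,
$$|P(v)|\le\sigma^K\exp(56\Delta/p+8r). \tag{14}$$
The scale $\sigma$ cancels between (13) and (14). As $2^K\le\exp(2r)$ and $70+15\log512<164$, this proves (11).

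**Step 5: interpolation.** Any $M$ columns of $B$ form a basis. Hence $X$ has dimension $D=|J|-M$, and the entries on any $Z\subset J$ of size $D$ are affine coordinates on $X$.

Let $t_j$, $j\in J$, be independent and uniform on $[-\eta,\eta]$. For each such $Z$, let $v^Z\in X$ be the point with $v^Z_j=t_j$ for $j\in Z$. It is independent of the $t_j$ with $j\notin Z$. For every real $a$,
$$\mathbb E\Big(\frac{\max\{|a|,\eta\}}{|a-t_j|}\Big)^{1/2}\le3.$$
For $|a|\ge2\eta$ this holds because the ratio is at most $2$. Otherwise it follows from $\mathbb E|a-t_j|^{-1/2}\le2\eta^{-1/2}$. Define
$$Q_Z=\prod_{j\in J\setminus Z}\frac{\max\{|v_j^Z|,\eta\}}{|v^Z_j-t_j|}.$$
Then $\mathbb E\sum_ZQ_Z^{1/2}\le2^{4r}3^{3r}$. We can therefore fix the $t_j$ so that no denominator vanishes and
$$\sum_ZQ_Z\le\big(2^{4r}3^{3r}\big)^2. \tag{15}$$

The Chung–Yao formula [10] now reads
$$P(x)=\sum_ZP(v^Z)\prod_{j\in J\setminus Z}\frac{x_j-t_j}{v_j^Z-t_j}. \tag{16}$$
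To check it, regard each product as a function of $x\in X$. It is a polynomial of degree at most $M$, equal to $1$ at $v^Z$ and to $0$ at every other $v^{Z'}$. There are $\binom{D+M}{D}$ such products, which is the dimension of the space of polynomials of degree at most $M$ on $X$. So they form a Lagrange basis.

Substituting (9), (11) and (15) into (16) gives
$$1\le|P(x)|\le(\epsilon+\eta)^r\exp(Cr+164\Delta/p).$$
By (5), it follows that
$$\min\{\log(1/\epsilon),\log(1/\eta)\}\le C_1\frac{\Delta}{pr},$$
where $C_1$ does not depend on $c_0$. Choose $c_0<1/C_1$. The right side is then less than $1/p<\log(1/\eta)$, so the minimum must be $\log(1/\epsilon)$. Since $L=18\log(3/\epsilon)+\log2$, one more use of (5) gives $L\le C\Delta/(pr)$. ∎

## 3. GAUSSIAN AND REED–SOLOMON CIPHERS

We turn to particular ciphers. For these, it is enough to compare two means on the codewords of minimal support. Put $N=M+1$.

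**Lemma 3.1.** *Suppose $M\ge2r$ and every $M$ columns of $B$ are independent. Suppose also that, for each codeword with exactly $N$ nonzero entries, the arithmetic mean of their moduli is at most $\exp(\Lambda)$ times their geometric mean. Then $A$ is $(r,p)$-correcting whenever $p\in(0,1]$ and*
$$p\big(\Lambda+\log(N/r)\big)<\log\big(1+\Delta/(2r)\big). \tag{17}$$

*Proof.* A power mean is at least the geometric mean, so codewords of minimal support satisfy
$$\|h\|_p\ge N^{1/p-1}\exp(-\Lambda)\|h\|_1 .$$
Every codeword is a sum of codewords $h^\nu$ of minimal support with $|h_i|=\sum_\nu|h_i^\nu|$ for all $i$ [13]. On such a sum, $\|\cdot\|_1$ is additive and $\|\cdot\|_p$ is superadditive. The displayed inequality thus holds for all codewords.

For $|T|\le r$, Hölder's inequality gives $\|h_T\|_p^p\le r^{1-p}\|h\|_1^p$. Since $N=2r+\Delta$, condition (17) implies $2\|h_T\|_p^p<\|h\|_p^p$ for $h\ne0$, which is (3). ∎

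*Proof of Theorem 2.2(ii).* The range of $A$ is a uniformly distributed subspace. We may therefore take $B$ to have independent centered normal entries of variance $1/M$.

First let $M\le12r$. Almost surely, every $M$ columns are independent. The codeword on a fixed support of size $N$ is distributed, up to scale, as a standard normal vector $g\in\mathbb R^N$. Let $\rho$ be the ratio of its two means. Using $a\le\exp(a)$ for the arithmetic mean, we have
$$\mathbb E\rho^{N/2}\le\mathbb E\prod_{i=1}^N|g_i|^{-1/2}\exp(|g_i|/2)=C_2^N$$
for a finite constant $C_2$. There are at most $(3m/N)^N$ supports. By Markov's inequality, the hypothesis of Lemma 3.1 holds with $\Lambda=2\log(9C_2m/N)$, except with probability at most $3^{-N}$. Now $\Lambda+\log(N/r)\le CL$, and $\log(1+\Delta/(2r))\ge c\Delta/r$ in this range. The claim follows.

For $M>12r$, the conclusion is essentially that of [5], and we include a short proof. Put $\beta=rL/M$, so that $\binom m{3r}\le\exp(3\beta M)$. A fixed set of $3r$ columns has operator norm above $2+a$ with probability at most $\exp(-Ma^2/2)$ [14]. So, except with probability $\exp(-M)$, all these norms are at most $\Gamma=2+\sqrt{2+6\beta}$.

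For $0<\xi<1$, take a $(\xi/\Gamma)$-net of the unit sphere on each support of size $3r$. This needs at most $\exp(3\beta M)(3\Gamma/\xi)^{M/4}$ points in total. Each point $z$ satisfies $\mathbb P(\|Bz\|_2\le2\xi)\le(4\xi)^M$. Take $\xi=\exp(-C(1+\beta))$ with $C$ large. Then, with probability at least $1-2\exp(-M)$,
$$\xi\|z\|_2\le\|Bz\|_2\le\Gamma\|z\|_2\qquad\text{whenever }\|z\|_0\le3r.$$

We finish with the block argument of [3], in the ratio form of [15]. Suppose a codeword $h\ne0$ violates (3) on a set $T$, which we may take to have size $r$. Split $T^c$ into blocks $T_1,T_2,\dots$ of size $2r$ (the last possibly smaller), in decreasing order of $|h_i|$. Then
$$\xi\|h_T\|_2\le\|Bh_{T\cup T_1}\|_2\le\Gamma\sum_{j\ge2}\|h_{T_j}\|_2\le\Gamma(2r)^{\frac12-\frac1p}\|h_{T^c}\|_p\le\Gamma\,2^{\frac12-\frac1p}\|h_T\|_2 .$$
Since $h_T\ne0$, this is impossible for $p\le c/(1+\beta)$. Finally, $\Delta\le M$ gives $1/(1+\beta)\ge\frac12\min\{1,\Delta/(rL)\}$. ∎

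The classical way to attain the Singleton bound is algebraic. A *real Reed–Solomon cipher* has codewords $(b_iG(t_i))_{i\le m}$, where $G$ ranges over real polynomials of degree less than $n$. The nodes $t_i$ are distinct reals and the multipliers $b_i$ are nonzero reals.

The *Fourier cipher* is the case $t_i=\cot\theta_i$, $b_i=\sin^{n-1}\theta_i$, with $\theta_i=\pi(i-\frac12)/m$. For odd $n$, its codewords are equally spaced samples of trigonometric polynomials, and its measurements amount to $M$ consecutive Fourier coefficients. Such codes are known to be worse conditioned than Gaussian ones [16]. The next result gives the cost for (1), and shows that no choice of nodes or multipliers avoids it.

**Theorem 3.2.** *Let $n\ge2$ and $1\le\Delta\le r/500$, and put*
$$p_0=\frac{\Delta}{rL\min\{n,r\}}.$$
*If a real Reed–Solomon cipher is $(r,p)$-correcting, then $p\le Cp_0$. The Fourier cipher is $(r,p)$-correcting for all $0<p\le cp_0$.*

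*Proof.* Put $k=\lfloor r/10\rfloor\ge r/11$ and $l=\min\{n-1,k\}$. From the ordered nodes, form $q=\lfloor m/2k\rfloor$ consecutive blocks of $2k$ nodes each. Take a block of least diameter. One of the two end blocks is separated from it by at least $(q-3)/2\ge m/r$ other blocks.

In the shortest block, choose disjoint index sets $I,J$ of sizes $k,l$. In that end block, let $I'$ index the $k$ nodes nearest the shortest block, and let $J'$ index $l$ of the others. For $i\in I$, $j\in I'$, $z\in J$ and $z'\in J'$,
$$|t_j-t_z|\ge(m/r)|t_i-t_z|,\qquad |t_i-t_{z'}|\ge|t_j-t_{z'}|.$$
Choose a set $Z_0$ of $n-1-l$ further indices, which is possible since $2k+l\le M$. Define codewords
$$w_i=b_i\prod_{z\in Z_0\cup J}(t_i-t_z),\qquad u_i=b_i\prod_{z\in Z_0\cup J'}(t_i-t_z).$$
Their supports have size $M+1$ and contain $I\cup I'$. Moreover, $|w_ju_i|\ge(m/r)^l|w_iu_j|$ for $i\in I$ and $j\in I'$. Lemma 2.1 gives $k\min\{1,plL\}<24\Delta$. Since $24\Delta<k$, we conclude that $p<24\Delta/(klL)\le Cp_0$.

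For the Fourier cipher, put $\omega=\exp(2\pi\sqrt{-1}/m)$. A codeword on a support $S$ of size $N$ has, after scaling,
$$|h_i|=\prod_{z\notin S}|\omega^i-\omega^z|=\frac m{\prod_{j\in S\setminus\{i\}}|\omega^i-\omega^j|},\qquad i\in S.$$
The product of the denominators is the squared modulus of a Vandermonde determinant, which is at most $N^N$ by Hadamard's inequality. So the geometric mean of the $|h_i|$ is at least $m/N\ge1$.

The first expression for $|h_i|$ is at most $2^{n}$. The $j$th nearest root of unity to $\omega^i$, other than itself, is at distance at least $2j/m$. So the second expression is at most $m(m/2)^M/M!\le m(m/r)^M$. Lemma 3.1 thus applies with
$$\Lambda=\min\{n\log2,\ \log N+ML\}\le CL\min\{n,r\},$$
and (17) holds for $p\le cp_0$. ∎

## 4. CONCLUSIONS

For $n,r\ge2$, we have determined up to a constant factor the largest exponent for which $\ell^p$ minimization can correct all patterns of $r$ errors. No cipher improves on a Gaussian one by more than a constant factor in $p$. For long codes of a fixed rate $R\in(0,1)$, the best correctable fraction falls short of $(1-R)/2$ by an amount of order $p$ as $p\to0$. Reaching the Singleton bound exactly at such a rate requires $p=O(1/m)$ for every cipher, and $p=O(1/m^2)$ for Reed–Solomon ciphers.

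The constants in our upper and lower bounds do not match, and we have not tried to optimize them. The results do not limit recovery from random errors, such as those in the experiments of [3], where more than $M/2$ entries can be corrected.

## 5. REFERENCES

[1] E. J. Candès and T. Tao, "Decoding by linear programming," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[2] E. J. Candès, M. Rudelson, T. Tao, and R. Vershynin, "Error correction via linear programming," in *Proc. FOCS*, 2005.

[3] R. Chartrand, "Nonconvex compressed sensing and error correction," in *Proc. ICASSP*, 2007.

[4] Q. Sun, "Recovery of sparsest signals via $\ell^q$-minimization," *Appl. Comput. Harmon. Anal.*, vol. 32, 2012.

[5] R. Chartrand and V. Staneva, "Restricted isometry properties and nonconvex compressive sensing," *Inverse Problems*, vol. 24, 2008.

[6] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *J. Complexity*, vol. 26, 2010.

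[7] C. Dwork, F. McSherry, and K. Talwar, "The price of privacy and the limits of LP decoding," in *Proc. STOC*, 2007.

[8] M. Wang, W. Xu, and A. Tang, "The limits of error correction with $\ell_p$ decoding," in *Proc. ISIT*, 2010.

[9] M. Wang, W. Xu, and A. Tang, "On the performance of sparse recovery via $\ell_p$-minimization $(0\le p\le1)$," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[10] K. C. Chung and T. H. Yao, "On lattices admitting unique Lagrange interpolations," *SIAM J. Numer. Anal.*, vol. 14, 1977.

[11] R. Gribonval and M. Nielsen, "Highly sparse representations from dictionaries are unique and independent of the sparseness measure," *Appl. Comput. Harmon. Anal.*, vol. 22, 2007.

[12] X. Chen, F. Xu, and Y. Ye, "Lower bound theory of nonzero entries in solutions of $\ell_2$-$\ell_p$ minimization," *SIAM J. Sci. Comput.*, vol. 32, 2010.

[13] R. T. Rockafellar, "The elementary vectors of a subspace of $R^N$," in *Combinatorial Mathematics and Its Applications*, Univ. of North Carolina Press, 1969.

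[14] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[15] S. Foucart and M.-J. Lai, "Sparsest solutions of underdetermined linear systems via $\ell_q$-minimization for $0<q\le1$," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

[16] Z. Chen and J. Dongarra, "Numerically stable real number codes based on random matrices," in *Proc. ICCS*, 2005.
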